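\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{strategy}{Strategy}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Equilibrium Proof for Negotiation with Ordinal Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties can choose from a finite set of outcomes by making offers in turn and discarding every offer that is rejected. Erlich, Hazon and Kraus gave explicit strategies for this protocol. They proved that these form a sub-game perfect equilibrium when preferences are strict, information is full, and the last remaining outcome must be accepted. We give a short, self-contained proof of their theorem. We interleave the two rankings and look at the first outcome that appears twice. One observation on how this outcome reacts to a deletion is used both to determine the result of the strategies and to rule out profitable deviations. The known connection with the Rational Compromise bargaining rule follows at once.
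\end{abstract}

\section{Introduction}
Parties who negotiate often have a short list of possible agreements, which they can rank but cannot easily score. A natural protocol for them is \textit{Voting by Alternating Offers and Vetoes} (VAOV), due to Anbarci~\cite{anbarci93}. Two parties take turns proposing an outcome. An accepted proposal ends the negotiation, a rejected one is lost for good, and when a single outcome is left it becomes the agreement.

Erlich, Hazon and Kraus~\cite{ehk} studied this protocol with strict preferences, and proposed an offering strategy and a response strategy for parties who know each other's rankings. Their main theorem \cite[Theorem~10]{ehk} says that these strategies form a Sub-game Perfect Equilibrium (SPE). The strategies are simple, but the proof is involved. It is preceded by nine lemmas and two corollaries, and it follows the lower parts of the two rankings from round to round. It then introduces a distance function and a count of future offers, and excludes a deviation by the proposer through two chains of inequalities, one for a rejected offer and one for an accepted offer.

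This bookkeeping is needed because the result of the strategies is defined by simulating the rest of the game. We start instead from a description that involves no play. Let the parties read out their rankings from the top, one outcome at a time and in turns, and stop at the first repetition. Now delete an outcome that some party has not yet read, and start over. Her reading is unaffected up to the old stopping point, and the other party's reading can only speed up. So the new first repetition is an outcome that she had already read.

The contribution of this paper is a proof of the full theorem from this observation, which is Lemma~\ref{lem:delete} below. Lemma~\ref{lem:keep} deduces that the prescribed offers preserve the first repetition, and one more application of Lemma~\ref{lem:delete} disposes of all other offers, whether they are accepted or rejected. No distance function or count of future offers is needed. The only general tool is the one-deviation principle for finite games, whose proof is recalled in the appendix.

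\section{Related Work}
Anbarci~\cite{anbarci93} introduced VAOV and characterized its unique SPE result. In~\cite{anbarci06} he described this result in terms of the two rankings alone, identified some equilibria, and showed that the protocol is invariant to ``bad'' alternatives. The first case of our Lemma~\ref{lem:keep} is in the spirit of that invariance. The strategies that we analyze are those of~\cite{ehk}, a paper that was later extended with a human study~\cite{journal}. Our comparison of proofs, and our numbering of their results, refer to the arXiv version of~\cite{ehk}. We know of no simpler published proof of the theorem, although we have not examined the full texts of~\cite{anbarci93,anbarci06,journal}.

Descending two rankings until they meet is a well-known idea. It is the \textit{fallback bargaining} procedure of Brams and Kilgour~\cite{brams}, which in our setting coincides with the \textit{Rational Compromise} ($RC$) rule of K{\i}br{\i}s and Sertel~\cite{kibris}. Our first repetition is this procedure with the parties moving in turn instead of together. That the SPE result of VAOV belongs to $RC$ is shown in \cite[Theorems~11 and~12]{ehk}, together with a parity rule for ties. We therefore claim no novelty for the identity of the SPE result. The difference is one of method: in~\cite{ehk} the connection to $RC$ is derived from the equilibrium theorem, whereas we derive the theorem from a property of the bargaining procedure. Other games that implement such compromises are given by Barber\`a and Coelho~\cite{barbera} and, for a continuum of outcomes, by Echenique and N\'u\~nez~\cite{echenique}.

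\section{The Negotiation Protocol}
We use the model and notation of~\cite{ehk}. There are two parties, $p^1$ and $p^2$, and a set $O$ of $m$ outcomes. Party $p^k$ has a strict linear order $\succ_{p^k}$ on $O$, and $o\succeq_{p^k}o'$ means that $o\succ_{p^k}o'$ or $o=o'$. We abbreviate $S\setminus\{x\}$ to $S-x$.

The proposer is $p^1$ in odd rounds and $p^2$ in even rounds. When a round $t$ is fixed, we call its proposer $p^i$ and its responder $p^j$. The set of outcomes still available is $O_t$, where $O_1=O$. In round $t<m$, party $p^i$ offers some $x\in O_t$. If $p^j$ accepts then $x$ is the result, and otherwise the game continues with $O_{t+1}=O_t-x$. In round $m$ the one remaining outcome is offered and must be accepted.

\begin{definition}
Let $n=|O_t|$. The set $U^i_t$ consists of the $\lfloor n/2\rfloor+1$ best outcomes of $O_t$ for $p^i$, and $U^j_t$ consists of the $\lceil n/2\rceil$ best outcomes of $O_t$ for $p^j$. Let $L^k_t=O_t\setminus U^k_t$ and $I_t=L^i_t\cap L^j_t$.
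\end{definition}

Thus $|L^i_t|=\lceil n/2\rceil-1$ and $|L^j_t|=\lfloor n/2\rfloor$, as in \cite[Definition~1]{ehk}, and $|U^i_t|+|U^j_t|=n+1$.

\section{Full Information}
Assume that both orders are known to both parties. A pair of strategies is a SPE if there is no history after which a party can obtain a result that she strictly prefers by changing her own strategy. The strategies of~\cite{ehk} are the following. They apply after every history, in every round $t<m$.

\begin{strategy}[\textsc{Offering Strategy}]
\label{str:offer}
Offer any outcome of $I_t$. If there is none, offer the outcome of $O_t$ that $p^j$ ranks last.
\end{strategy}

Given an arbitrary offer $x\in O_t$, let $o_a$ be the outcome that is left in round $m$ if $x$ is rejected, and in each of the rounds $t+1,\dots,m-1$ an offer is made by Strategy~\ref{str:offer} and rejected. We will see that $o_a$ does not depend on the choices that Strategy~\ref{str:offer} leaves open.

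\begin{strategy}[\textsc{Response Strategy}]
\label{str:resp}
Accept the offer $x$ if and only if $x\succeq_{p^j}o_a$.
\end{strategy}

We now define the outcome to which these strategies will lead. Call the party who proposes when the number of available outcomes is even the \emph{leader}. This is the same party throughout the game: $p^1$ if $m$ is even, and $p^2$ if $m$ is odd.

\begin{definition}
In the \emph{reading} of a nonempty set $S\subseteq O$, the leader names her $r$-th best outcome of $S$ at step $2r-1$, and the other party names her $r$-th best outcome of $S$ at step $2r$, for $r=1,\dots,|S|$. Let $w(S)$ be the first outcome to be named a second time, and let $\tau(S)$ be the step at which this happens. Let $A^k(S)$ be the set of outcomes that $p^k$ names in steps $1,\dots,\tau(S)$.
\end{definition}

\begin{example}
Take the preferences of \cite[Example~2]{ehk}:
\begin{align*}
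p^1&:\quad o_6\succ o_5\succ o_4\succ o_3\succ o_2\succ o_1,\\
p^2&:\quad o_1\succ o_3\succ o_6\succ o_2\succ o_4\succ o_5.
\end{align*}
The leader is $p^1$, and the reading begins $o_6,o_1,o_5,o_3,o_4,o_6$. So $w(O)=o_6$, $A^1(O)=\{o_6,o_5,o_4\}$ and $A^2(O)=\{o_1,o_3,o_6\}$. Strategy~\ref{str:offer} offers $o_2$, whose deletion does not affect these six steps. If $o_5$ is deleted instead, the reading begins $o_6,o_1,o_4,o_3,o_3$. The first repetition changes, but it stays in $A^2(O)$.
\end{example}

Each $A^k(S)$ is a \emph{top segment} for $p^k$: along with any outcome, it contains all outcomes of $S$ that she prefers to it. Since only one outcome has been repeated by step $\tau(S)$,
\begin{equation}
\label{eq:meet}
A^1(S)\cap A^2(S)=\{w(S)\}.
\end{equation}
If $|O_t|=n$, some outcome is repeated within the first $n+1$ steps of the reading of $O_t$. In these steps each party $p^k$ names exactly $U^k_t$. Indeed, for odd $n$ each party has $(n+1)/2$ of the steps, and for even $n$ the proposer leads and has $n/2+1$ of them. Hence, in every round $t\le m$,
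\begin{equation}
\label{eq:upper}
A^k(O_t)\subseteq U^k_t\qquad\text{for }k\in\{1,2\}.
\end{equation}

The following lemma is the observation from the introduction.

\begin{lemma}
\label{lem:delete}
Let $k\in\{1,2\}$. If $x\in S\setminus A^k(S)$, then $w(S-x)\in A^k(S)$.
\end{lemma}
\begin{proof}
Note that $x\ne w(S)$, and compare the reading of $S-x$ with that of $S$. Up to step $\tau(S)$, party $p^k$ names the same outcomes at the same steps. The other party names $w(S)$ no later than before. So $w(S)$ is still named twice by step $\tau(S)$, which gives $\tau(S-x)\le\tau(S)$. Thus $p^k$ names $w(S-x)$ by step $\tau(S)$, that is, $w(S-x)\in A^k(S)$.
\end{proof}

We first apply it to the prescribed offers.

\begin{lemma}
\label{lem:keep}
If Strategy~\ref{str:offer} allows the offer $x$ in round $t<m$, then
\[
w(O_t-x)=w(O_t)\succ_{p^j}x.
\]
\end{lemma}
\begin{proof}
Write $n=|O_t|$, $w=w(O_t)$, $w'=w(O_t-x)$ and $A^k=A^k(O_t)$. As $n\ge2$, the set $L^j_t$ is nonempty, so $x\in L^j_t$ in both cases of the strategy. By~\eqref{eq:upper}, $x\notin A^j$. Hence $w\succ_{p^j}x$, and $w'\in A^j$ by Lemma~\ref{lem:delete}.

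If $x\in I_t$, then likewise $x\notin A^i$ and $w'\in A^i$, so $w'=w$ by~\eqref{eq:meet}.

If $I_t=\emptyset$, then $U^i_t$ and $U^j_t$ cover $O_t$. Their sizes add up to $n+1$, so they share just one outcome, which is $w$ by~\eqref{eq:upper}. We already have $w'\in A^j\subseteq U^j_t$. Party $p^i$ is the responder of round $t+1$, so by~\eqref{eq:upper} for that round, $w'$ is among her $\lceil (n-1)/2\rceil=\lfloor n/2\rfloor$ best outcomes of $O_t-x$. Putting $x$ back lowers $w'$ by at most one place, so $w'\in U^i_t$ as well. Thus $w'=w$.
\end{proof}

We can now prove the theorem of Erlich, Hazon and Kraus.

\begin{theorem}
\label{thm:main}
However the choices in Strategy~\ref{str:offer} are made, Strategies~\ref{str:offer} and~\ref{str:resp} form a SPE. From the start of any round $t$, after any history, their result is $w(O_t)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:keep}, deleting a prescribed offer never changes $w$, and clearly $w(\{o\})=o$. Hence $o_a=w(O_t-x)$ for every offer $x\in O_t$. The same lemma now shows that Strategy~\ref{str:resp} rejects every prescribed offer before round $m$. So the result from the start of round $t$ is $w(O_t)$.

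By the one-deviation principle, it remains to check that no party gains by changing a single move in a round $t<m$, when the strategies are followed afterwards.

The responder, facing an offer $x$, obtains $x$ by accepting and $w(O_t-x)=o_a$ by rejecting. Strategy~\ref{str:resp} selects the one that she prefers.

The proposer obtains $w(O_t)$ by following Strategy~\ref{str:offer}. Suppose that she offers an arbitrary $x\in O_t$. The result $y$ is then whichever of $x$ and $w(O_t-x)$ the responder prefers. By Lemma~\ref{lem:delete}, at least one of these two lies in the top segment $A^j(O_t)$, so $y\in A^j(O_t)$. If $y\succ_{p^i}w(O_t)$, then $y$ also lies in the top segment $A^i(O_t)$, contrary to~\eqref{eq:meet}. So she does not gain.
\end{proof}

The proof also shows that the responder need not simulate any later rounds. She finds $o_a=w(O_t-x)$ in one pass over the two rankings, marking the available outcomes until one is marked twice. The set $I_t$ is also found in one pass, so each move takes $O(m)$ time, which matches the bound of~\cite{ehk}.

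\subsection{Properties}
Since preferences are strict, every SPE has the same result $o_{eq}$ (see the appendix), and Theorem~\ref{thm:main} gives $o_{eq}=w(O)$. Several known properties~\cite{anbarci93,anbarci06,ehk} can be read off this formula. Let $\rho(o)$ be the larger of the two ranks of $o$ in $O$, where rank $1$ is best. The $RC$ rule returns the outcomes that minimize $\rho$. There are at most two of them, since each party gives each rank to one outcome.

\begin{corollary}
The result $o_{eq}$ is Pareto optimal and belongs to $RC$. If $|RC|=2$, it is the member of $RC$ that $p^2$ prefers when $m$ is even, and the one that $p^1$ prefers when $m$ is odd.
\end{corollary}
\begin{proof}
An outcome that both parties preferred to $w(O)$ would lie in $A^1(O)\cap A^2(O)$, contrary to~\eqref{eq:meet}. Each outcome $o$ is repeated at step $2\rho(o)-1$ or $2\rho(o)$, so the first repetition minimizes $\rho$. If two outcomes attain the minimum $v$, they are repeated at steps $2v-1$ and $2v$. The party who is not the leader names the second of them at step $2v$ and has named the first, $w(O)$, before that. So she prefers $w(O)$.
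\end{proof}

\section{Conclusion}
We gave a short proof that the strategies of Erlich, Hazon and Kraus form a SPE of the VAOV protocol, for two parties with strict preferences and full information. The proof rests on the first repetition in an alternating reading of the two rankings. The proposer can always keep this outcome in place. Whatever she offers, the responder can secure an outcome of $A^j(O_t)$, and none of these is better for the proposer. The argument uses the fact that every offer has a single responder, and we do not know whether it has an analogue for three or more parties.

\section{Appendix}
For completeness we recall two standard facts about finite games of perfect information (see, e.g., \cite[Chapter~6]{osborne}). The first is the one-deviation principle. The second is not used in the proof of Theorem~\ref{thm:main}; for VAOV it appears in~\cite{anbarci93,ehk}.

\begin{theorem}
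Consider a finite game of perfect information with no chance moves, played in pure strategies.
\begin{enumerate}
\item A profile $\sigma$ is a SPE if, after every history, it prescribes a move that is best for the mover given that $\sigma$ is followed afterwards.
\item If preferences over outcomes are strict, then every SPE has the same result.
\end{enumerate}
\end{theorem}
\begin{proof}
Both claims are trivial for a game with no moves, and we use induction on the length of the game. For the first, $\sigma$ is a SPE of every proper sub-game, so a deviating party loses nothing by returning to $\sigma$ after the first move. What remains is at most a change of that move, which does not help her. For the second, each first move leads to a sub-game with a unique SPE result, and every SPE yields the first mover's favorite among these results.
\end{proof}

\end{document}
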